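# The Canonical Vectors Selected by Rényi's Pseudodistances under Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rényi's Pseudodistance Canonical Correlation Analysis (RPCCA) is known to agree with classical Canonical Correlation Analysis (CCA) for normal populations. We ask whether it does so for all elliptical populations with finite pseudodistance, and find that the answer depends on the total number $k$ of variables. If $k\ge5$, or if the distribution is unimodal, the two methods agree for every tuning parameter $\tau>0$. In these cases, each increment of the pseudodistance in the absolute correlation lies between $(1+\tau)^{-3}/500$ and $(1+\tau)^{-1}$ times the increment of the mutual information, and both exponents are optimal. For $k=4$, agreement holds when $\tau\le1/100$ and can fail for each $\tau\ge6$. For $k=3$, it can fail for each $\tau>0$, even under an arbitrarily small elliptical contamination of a weakly correlated normal population. In the counterexamples, RPCCA selects exactly the uncorrelated pairs.

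**Keywords:** Canonical Correlation Analysis; Rényi's pseudodistances; elliptical distributions; mutual information; rectangle probabilities

## 1. Introduction

Given random vectors $\boldsymbol X\in\mathbb R^q$ and $\boldsymbol Y\in\mathbb R^p$, CCA [1] describes their association through the most correlated projections $U=\boldsymbol a^T\boldsymbol X$ and $V=\boldsymbol b^T\boldsymbol Y$. In order to reach non-linear relations, Yin [2] replaced the correlation by the mutual information, obtaining Informational Canonical Correlation Analysis (ICCA). Other divergences were used in [3,4]. Jaenada, Miranda, Pardo and Zografos [5] proposed RPCCA, which maximizes the Rényi's pseudodistance (RP) of [6,7],

$$
d_\tau(\boldsymbol a,\boldsymbol b)=\frac{1}{1+\tau}\ln\int_{\mathbb R^2}(f_Uf_V)^{1+\tau}-\frac1\tau\ln\int_{\mathbb R^2}(f_Uf_V)^\tau f_{UV}+\frac{1}{\tau(1+\tau)}\ln\int_{\mathbb R^2}f_{UV}^{1+\tau},\tag{1}
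$$

under the constraints of CCA. Here $\tau>0$ is a tuning parameter, and ICCA corresponds to $\tau\downarrow0$.

Proposition 2 of [5] shows that RPCCA and CCA coincide under normality. However, RPCCA is meant for heavy-tailed and contaminated data, whose standard models are elliptical. The canonical vectors of an elliptical distribution are determined by its scatter matrix, so it is natural to ask whether RPCCA finds them.

For ICCA the answer is immediate. The mutual information of an elliptical pair with correlation parameter $\rho$ is

$$I(\rho)=-\tfrac12\ln(1-\rho^2)$$

plus a constant (see, e.g., [8]). The same question has been studied for robust correlation coefficients in [9,10], where it is likewise reduced to the dependence of the index on $\rho$. More recently, monotonicity in $|\rho|$ was shown for Cressie–Read divergences under normality [11] and for Chatterjee's coefficient under Student-$t$ dependence [12]. For the RP, we know of no result beyond the normal case.

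The difficulty is that the last two terms of (1) move in opposite directions. The third increases with $|\rho|$. The second decreases, because the probabilities of centered rectangles increase with $|\rho|$ [13,14]. We therefore need a converse to those classical inequalities, limiting how fast rectangle probabilities can grow. The answer depends on $k=p+q$, as shown in Table 1.

**Table 1.** Agreement of RPCCA and CCA over classes of elliptical populations with finite RP.

| Class | Agreement on the whole class | Counterexample |
|---|---|---|
| $k\ge5$ | every $\tau>0$ | none |
| unimodal, $k\ge3$ | every $\tau>0$ | none |
| $k=4$ | $\tau\le1/100$ | every $\tau\ge6$ |
| $k=3$ | no $\tau>0$ | every $\tau>0$ |

Section 2 expresses the RP through rectangle probabilities. Section 3 contains the main result, Proposition 1, which compares the RP with $I$ uniformly in the radial distribution. Section 4 treats dimensions three and four. Section 5 shows that the analogous statement for the density power divergence is false in every dimension $k\ge3$, and Section 6 concludes.

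## 2. RPCCA under Elliptical Distributions

Let $k=p+q\ge3$, since there is no direction to choose when $k=2$. Assume that

$$(\boldsymbol X^T,\boldsymbol Y^T)^T=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\boldsymbol Z,$$

where $\boldsymbol\Sigma$ is positive definite and $\boldsymbol Z$ is spherically symmetric with no atom at the origin. The constraints of both CCA and RPCCA are written with the blocks of $\boldsymbol\Sigma$, which are proportional to the covariance matrices when these exist.

Denote by $f$ the density of $Z_1$ and by $g(z_1^2+z_2^2)$ that of $(Z_1,Z_2)$. **We assume throughout that the RP is finite**, meaning that $\int f^{1+\tau}<\infty$ and $\int_0^\infty g^{1+\tau}<\infty$. By Hölder's inequality, all three terms of (1) are then finite.

We recall some standard marginal distributions [15]. With $R_j=\|(Z_1,\dots,Z_j)\|$,

$$
f(u)=E\,\frac{\mathbf 1_{\{|u|<R_3\}}}{2R_3},\qquad g(t)=E\,\frac{\mathbf 1_{\{t<R_3^2\}}}{2\pi R_3\sqrt{R_3^2-t}}.\tag{2}
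$$

If $k\ge4$, then

$$
f(u)=E\,\frac{2\sqrt{(R_4^2-u^2)_+}}{\pi R_4^2},\qquad g(t)=E\,\frac{\mathbf 1_{\{t<R_4^2\}}}{\pi R_4^2}.\tag{3}
$$

If $k\ge5$, then $(Z_1,Z_2,Z_3)$ is uniform on a centered ball with random radius $R=R_5$. It is also such a mixture, for some random $R>0$, if $\boldsymbol Z$ is *unimodal*, that is, if it has a radially non-increasing density. In both cases $f=Ef_R$ and $g=Eg_R$, where

$$
f_R(u)=\frac{3(R^2-u^2)_+}{4R^3},\qquad g_R(t)=\frac{3\sqrt{(R^2-t)_+}}{2\pi R^3}.\tag{4}
$$

These versions of $g$ are lower semicontinuous. Under (3) or (4), $f$ is locally absolutely continuous on $(0,\infty)$.

The RP is unchanged by invertible affine maps of $U$ and of $V$ (cf. [5], Proposition 1). We may thus take $(U,V)=(Z_1,\rho Z_1+sZ_2)$, where

$$
\rho=\rho(\boldsymbol a,\boldsymbol b)=\frac{|\boldsymbol a^T\boldsymbol\Sigma_{XY}\boldsymbol b|}{\sqrt{\boldsymbol a^T\boldsymbol\Sigma_X\boldsymbol a\;\boldsymbol b^T\boldsymbol\Sigma_Y\boldsymbol b}}\in[0,1),\qquad s=\sqrt{1-\rho^2}.
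$$

This pair has density $F(u,v)=g(Q(u,v))/s$, where

$$Q(u,v)=\frac{u^2-2\rho uv+v^2}{s^2}=u^2+\Big(\frac{v-\rho u}{s}\Big)^2.$$

Put $h=f^\tau$ and $M(\rho)=E[h(U)h(V)]$. Since $\int F^{1+\tau}$ is proportional to $s^{-\tau}$, we have $d_\tau(\boldsymbol a,\boldsymbol b)=\delta_\tau(\rho)$ with

$$
\delta_\tau(\rho)=\text{const}+\frac{I(\rho)}{1+\tau}-\frac1\tau\ln M(\rho).\tag{5}
$$

By (2), there is a measure $\nu$ on $(0,\infty)$ with $\nu((u,\infty))=h(u)$. Write $\langle\Phi\rangle=\iint\Phi(u,v)\,\nu(du)\nu(dv)$. Then

$$M(\rho)=\langle P\rangle,\qquad P(u,v)=\Pr(|U|<u,\ |V|<v).$$

For $u,v,\rho>0$, define the symmetric kernel

$$
K(u,v)=\frac s\rho\int_{Q(u,v)}^{Q(u,-v)}g(t)\,dt=\frac{2s}{\rho}\int_{|\rho u-v|/s}^{(\rho u+v)/s}z\,g(u^2+z^2)\,dz.\tag{6}
$$

For $\rho=0$, put $K(u,v)=4uv\,g(u^2+v^2)$. Finally, let

$$
D(\rho)=\langle K\rangle,\qquad \Lambda(\rho)=\frac1{1+\tau}-\frac{D(\rho)}{\tau M(\rho)}.
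$$

The first part of the next lemma rests on Plackett's identity [16], in its known elliptical form (cf. [17]).

**Lemma 1.** *The following statements hold.*

*(i) For $0\le\rho<\rho'<1$,*

$$M(\rho')-M(\rho)=\int_\rho^{\rho'}D\,dI,\qquad \delta_\tau(\rho')-\delta_\tau(\rho)=\int_\rho^{\rho'}\Lambda\,dI.$$

*(ii) $\liminf_{\rho\downarrow0}D(\rho)\ge D(0)$, and hence $\limsup_{\rho\downarrow0}\Lambda(\rho)\le\Lambda(0)$.*

*(iii) Under (3) or (4),*

$$\int_{\mathbb R}f^{1+2\tau}=(1+2\tau)\,E[h(R_3)^2]\le(1+2\tau)M(\rho).$$

**Proof.** (i) For smooth $g$, put $G(t)=\frac12\int_t^\infty g$. Differentiation gives $\partial_\rho F=\partial_u\partial_v[G(Q)/s]$. Integrating over the rectangle, we obtain $\partial_\rho P=\rho K/s^2=I'(\rho)K$. After integration in $\rho$, this identity extends to all $g\in L^1(0,\infty)$ by approximation. Now apply Tonelli's theorem and (5).

(ii) The kernel $K$ is $4uv/s$ times the average of $g$ over an interval that shrinks to $u^2+v^2$ as $\rho\downarrow0$. Use lower semicontinuity, Fatou's lemma and the continuity of $M$.

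(iii) By (2), $R_3$ has density $-2uf'(u)$. The equality follows by integrating the identity $f(u)^{1+2\tau}=(1+2\tau)\int_u^\infty f^{2\tau}|f'|$ over $u>0$. The inequality holds because $|U|,|V|\le R_3$. □

Thus the RP is strictly increasing in $\rho$ whenever $M>(1+1/\tau)D$ on $(0,1)$.

## 3. Equivalence with CCA

In this section we assume (4). The inequality $M>(1+1/\tau)D$ is not linear in the distribution of $R$, because $\nu$ also depends on that distribution. Lemma 2 nevertheless reduces it to an inequality for a single ball that does not involve $\tau$. Lemma 3 proves that inequality.

Fix $0<\rho<1$, and let $P_R$ and $K_R$ be the functions $P$ and $K$ computed from $g_R$. For $0<u<R$ and $v>0$, define

$$
m=\frac{\rho u}{s\sqrt{R^2-u^2}},\qquad n=\frac{v}{s\sqrt{R^2-u^2}},\qquad H_R(u,v)=\min\Big\{4n,\ 2,\ \frac{2n}m,\ \frac34\Big(1+\frac nm\Big)\Big\}.
$$

For all $u,v>0$, put

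$$
J_R(u,v)=\frac{3}{\pi R^3}\int_0^{\min(u,R)}t^2H_R(t,v)\,dt.
$$

**Lemma 2.** *If $w(u,R)\ge0$ is non-increasing in $R\in(u,\infty)$, then*

$$
E\int_0^R w(u,R)f_R(u)\,\nu(du)\le\tau\,E\int_0^R w(u,R)\,\frac{3u}{2R^3}\,h(u)\,du.\tag{7}
$$

*Moreover, $D(\rho)\le\tau\,E\langle J_R\rangle$.*

**Proof.** Fix $u>0$ with $f(u)>0$, and reweight the distribution of $R$ by $f_R(u)/f(u)$. The function $|f_R'(u)|/f_R(u)=2u/(R^2-u^2)$ decreases in $R>u$. For almost every $u$, its mean under the new distribution is $|f'(u)|/f(u)$. Chebyshev's inequality for similarly ordered functions gives

$$\frac{|f'(u)|}{f(u)}\,E[w f_R(u)]\le E[w\,|f'_R(u)|].$$

Since $\nu(du)=\tau h|f'|f^{-1}du$, this proves (7).

A change of variable in (6) gives, for $u<R$,

$$
K_R(u,v)=\frac{2u}{\pi}f_R(u)\cdot\frac2m\int_{|m-n|}^{m+n}z\sqrt{(1-z^2)_+}\,dz,
$$

while $K_R(u,v)=0$ for $u\ge R$. We claim that the factor after the dot is at most $H_R$. Bounding the integrand by $z$ gives $4n$, and bounding it by $1/2$ gives $2\min(1,n/m)$. The last bound follows from

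$$\int_0^y z\sqrt{(1-z^2)_+}\,dz\le\frac{3y}8.$$

Indeed, for $y\le1$, the Cauchy–Schwarz inequality bounds this integral by $y(y^2/3-y^4/5)^{1/2}\le y\sqrt5/6$. For $y>1$, it equals $1/3$.

Now $n$ decreases in $R$ and $n/m$ does not depend on $R$. We may therefore apply (7) to $w=2uH_R/\pi$. Integrating against $\nu(dv)$ and using $h(t)=\nu((t,\infty))$ gives the second assertion. □

Write $\bar u=\min(u/R,1)$ and $\bar v=\min(v/R,1)$, and set

$$
S_R(u,v)=\begin{cases}(\bar u\bar v)^3,&\rho\le1/2,\\ \min(\bar u,\bar v)^5,&\rho>1/2.\end{cases}
$$

**Lemma 3.** *For all $R,u,v>0$,*

$$
P_R(u,v)\ge K_R(u,v)+\frac{J_R(u,v)+J_R(v,u)}2+\frac{S_R(u,v)}{30\pi}.
$$

**Proof.** By scaling we take $R=1$, and we drop the subscript. Define

$$W=P-u\,\partial_uP+v\,\partial_vP-K.$$

By symmetry, $W(u,v)+W(v,u)=2(P-K)(u,v)$. It is thus enough to prove that

$$
W\ge J\ \text{ everywhere},\qquad W\ge J+\frac{S}{15\pi}\ \text{ when }u\le v.\tag{8}
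$$

*Step 1: the derivative of $W$.* Fix $v$ and write $F_\pm=F(u,\pm v)$. We have $\partial_uP=2\int_{-v}^vF(u,y)\,dy$ and $(\partial_u+\rho\,\partial_y)Q(u,y)=2u$. Consequently,

$$
\begin{aligned}
\partial_u^2P&=\frac{4u}{s}\int_{-v}^vg'(Q(u,y))\,dy-2\rho(F_+-F_-),\\
\partial_u\partial_vP&=2(F_++F_-),\\
\partial_uK&=2v(F_++F_-)-\frac{2u}\rho(F_+-F_-).
\end{aligned}
$$

The singularity of $g'$ is integrable, so $W(\cdot,v)$ is absolutely continuous, and

$$
\partial_uW=-\frac{4u^2}{s}\int_{-v}^vg'(Q(u,y))\,dy+2u\Big(\rho+\frac1\rho\Big)(F_+-F_-).
$$

Both $W$ and $J$ vanish at $u=0$ and are constant for $u\ge1$. For $0<u<1$, put

$$r=\sqrt{1-u^2},\qquad x=m-n,\qquad c=\frac{1+\rho^2}{s^2}\ge1+2\rho^2.$$

The substitution $y=\rho u-srz$ gives $\partial_uW=3u^2T/\pi$, where

$$
T=\int_{(m-n,\,m+n)\cap(-1,1)}\frac{1+cz/m}{\sqrt{1-z^2}}\,dz.
$$

Hence $\partial_u(W-J)=3u^2(T-H)/\pi$. We also note that

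$$
T=\arccos x+\frac cm\sqrt{1-x^2}\qquad\text{if } m+n>1\text{ and }|x|<1.\tag{9}
$$

*Step 2: pointwise comparison of $T$ and $H$.* We consider three cases.

(a) Let $m+n\le1$. The odd part of the integrand contributes only over $(|m-n|,m+n)$. Using $(1-z^2)^{-1/2}\ge1+z^2/2$, we get $T\ge2n+n^3/3+2cn$. Since $H\le4n$ and $n\ge v$,

$$T-H\ge v^3/3+4\rho^2v.$$

(b) Let $m+n>1$ and $x\le0$. If $x\le-1$, then $T=\pi$ and $H\le2$. Otherwise, (9) gives

$$T\ge\frac\pi2+|x|+\frac{\sqrt{1-x^2}}m.$$

For $m\le1$, this is at least $\pi/2+1$, while $H\le2$. For $m>1$, we have $H\le\frac34(2+|x|/m)\le\frac32+|x|$. In each case,

$$T-H\ge\frac{\pi-3}2>\frac1{15}.$$

(c) Let $m+n>1$, $x>0$ and $m\le1$. Then $x<1$ and $\arccos x\ge\sqrt{1-x^2}\ge1-x$. Since $mH\le2n=2(m-x)$,

$$m(T-H)\ge(m+1)(1-x)-2(m-x)=(1-m)(1+x)\ge0.$$

Now $x\le0$ is equivalent to $u\le v/\rho$, and $m\le1$ is equivalent to $u\le s$. Therefore $W\ge J$ for $u\le u_0:=\max(s,v/\rho)$.

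If $u\le v$, only (a) and (b) occur on $(0,\bar u)$. On that interval $T-H\ge\bar v^3/15$, and also $T-H\ge\bar v/15$ if $\rho>1/2$. Integration gives the second part of (8).

*Step 3: the remaining range.* It remains to treat $v<\rho$ and $u_0<u\le1$, where $T\ge H$ may fail. On $(u_0,1)$ we have $m>1$, $x>0$ and $v<\rho u$.

We first show that $uT$ is non-increasing there. The function $x$ increases, because

$$u\,x'=\frac{u(\rho-uv)}{sr^3}\ge m.$$

As long as $x<1$, (9) gives $uT=u\arccos x+(cs/\rho)\,r\sqrt{1-x^2}$. Since $r^2(1-x^2)=1-Q(u,v)$,

$$\big(r\sqrt{1-x^2}\big)'=-\frac{u-\rho v}{s^2r\sqrt{1-x^2}}\le-\frac ur.$$

It follows that

$$(uT)'\le\frac\pi2-m-\frac{1+\rho^2}{\rho^2}\,m\le\frac\pi2-3m<0.$$

Once $x\ge1$, we have $T=0$. This proves the monotonicity.

Because $H\le2v/(\rho u)$, the function $W-J$ is bounded below on $[u_0,1]$ by

$$\Psi(u)=W(u,v)-J(u_0,v)-\frac3\pi\int_{u_0}^u\frac{2vt}{\rho}\,dt.$$

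The derivative $\Psi'(u)=3u(uT-2v/\rho)/\pi$ can change sign only from positive to negative. Hence $\Psi\ge\min\{\Psi(u_0),\Psi(1)\}$, and $\Psi(u_0)\ge0$ by Step 2.

At the other endpoint, $W(1,v)=\Pr(|V|<v)+2vf(v)=3v-2v^3$. We use $H\le4n$ on $(0,s)$, $H\le2n/m$ on $(s,u_0)$, and $v<\rho$, to obtain

$$
\begin{aligned}
\Psi(1)&\ge3v-2v^3-\frac3\pi\left[\int_0^s\frac{4vt^2\,dt}{s\sqrt{1-t^2}}+\int_s^1\frac{2vt}{\rho}\,dt\right]\\
&\ge\frac{3v}{\pi}\left[\pi\Big(1-\frac{2\rho^2}3\Big)+\rho-\frac{2\arccos\rho}{\sqrt{1-\rho^2}}\right].
\end{aligned}
$$

The last bracket is concave in $\rho$, since

$$\frac{\arccos\rho}{\sqrt{1-\rho^2}}=\int_0^\infty\frac{dt}{1+2\rho t+t^2}$$

is convex. The bracket equals $0$ at $\rho=0$ and $\pi/3-1>0$ at $\rho=1$. Thus $\Psi(1)\ge0$, which completes the proof of (8). □

We can now prove the main result.

**Proposition 1.** *Suppose that $k\ge5$ or that $\boldsymbol Z$ is unimodal. For every $\tau>0$ for which the RP is finite, and all $0\le\rho<\rho'<1$,*

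$$
\frac{1}{500(1+\tau)^3}\le\frac{\delta_\tau(\rho')-\delta_\tau(\rho)}{I(\rho')-I(\rho)}\le\frac1{1+\tau}.\tag{10}
$$

**Proof.** By Lemma 1(i), it suffices to prove these bounds for $\Lambda$ on $(0,1)$. The upper bound holds because $D\ge0$. Integrating the inequality of Lemma 3 and applying Lemma 2 gives

$$M\ge\Big(1+\frac1\tau\Big)D+\Delta,\qquad \Delta=\frac{E\langle S_R\rangle}{30\pi}.$$

Hence $\Lambda\ge\Delta/((1+\tau)M)$, and we must show that $M\le500(1+\tau)^2\Delta$.

Define $A_j=\int_0^1t^jh(Rt)\,dt$ and $B_j=\int_0^1t^jh(Rt)^2dt$. By Tonelli's theorem,

$$\langle(\bar u\bar v)^{j+1}\rangle=(j+1)^2A_j^2,\qquad\langle\min(\bar u,\bar v)^{j+1}\rangle=(j+1)B_j.$$

We have $\int f^{1+2\tau}=\frac32E(B_0-B_2)$ and $E[h(R_3)^2]=3EB_2$. Lemma 1(iii) therefore gives $EB_0=(3+4\tau)EB_2<\infty$. In particular, $EA_0^2\le EB_0<\infty$.

Next, $A_0$ is non-increasing in $R$, and integration by parts gives $\int uf_R(u)\,\nu(du)=\frac34(A_0-3A_2)$. Applying (7) to $w=uA_0$ yields $EA_0^2\le(3+2\tau)E[A_0A_2]$. By the Cauchy–Schwarz inequality, these two relations imply

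$$EA_0^2\le(3+2\tau)^2EA_2^2,\qquad EB_0\le(3+4\tau)^2EB_4.$$

If $\rho\le1/2$, we use $P_R\le6\bar u\bar v/(\pi s)$, which follows from (4). Then

$$M\le\frac{6}{\pi s}EA_0^2\le\frac{20}{s}(3+2\tau)^2\Delta\le208(1+\tau)^2\Delta.$$

If $\rho>1/2$, we use $P_R\le\frac32\min(\bar u,\bar v)$. Then

$$M\le\frac32EB_0\le9\pi(3+4\tau)^2\Delta\le453(1+\tau)^2\Delta.$$

Both constants are smaller than $500$. □

Let $\lambda_1\ge\lambda_2$ be the two largest canonical correlations of $\boldsymbol\Sigma$, with $\lambda_2=0$ if $\min(p,q)=1$. Let $(\boldsymbol a_1,\boldsymbol b_1)$ be a first pair of CCA vectors.

**Corollary 1.** *Under the assumptions of Proposition 1, RPCCA and CCA have the same solutions at every step, up to signs. Moreover, if $\theta$ is the angle between $\boldsymbol a$ and $\boldsymbol a_1$ in the inner product given by $\boldsymbol\Sigma_X$, then*

$$
(\lambda_1^2-\lambda_2^2)\sin^2\theta\le1000(1+\tau)^3\,\big[d_\tau(\boldsymbol a_1,\boldsymbol b_1)-d_\tau(\boldsymbol a,\boldsymbol b)\big].
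$$

*The corresponding bound holds for $\boldsymbol b$.*

**Proof.** Both methods maximize a strictly increasing function of $\rho(\boldsymbol a,\boldsymbol b)$ under the same constraints. For the inequality, the singular value decomposition gives $\rho^2\le\lambda_1^2\cos^2\theta+\lambda_2^2\sin^2\theta$. Combine this with $I(\lambda_1)-I(\rho)\ge(\lambda_1^2-\rho^2)/2$ and (10). □

**Remark 1.** The consistency result of [5] (Proposition 3) takes uniqueness of the population maximizer as a hypothesis. When $\lambda_1>\lambda_2$, Corollary 1 provides it up to signs, with a separation bound that does not depend on the radial distribution.

**Proposition 2.** *The upper bound in (10) is the best possible for each $\tau$. In the lower bound, the exponent $3$ cannot be decreased, whatever the constant.*

**Proof.** In the normal case, $M$ is proportional to $(1+2\tau+\tau^2s^2)^{-1/2}$ [5]. Hence

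$$\Lambda(\rho)=\frac1{1+\tau}-\frac{\tau s^2}{1+2\tau+\tau^2s^2}\longrightarrow\frac1{1+\tau}\qquad\text{as }\rho\uparrow1.$$

For the lower bound, take $R\equiv1$ in (4), put $\varepsilon=1/(2\tau+3)$, and let $\tau\to\infty$. The quantities $M(0)$ and $D(0)$ are the integrals over $\mathbb R^2$ of $g(u^2+v^2)$ against $h(u)h(v)$ and against $uh'(u)\,vh'(v)$, respectively.

The functions $h$ and $-uh'$ have the same integral. After normalization, the second, fourth and sixth moments of $h$ are $\varepsilon$, $3\varepsilon^2+O(\varepsilon^3)$ and $O(\varepsilon^3)$. Those of $-uh'$ are $3$, $5$ and $7$ times as large. Since $\sqrt{(1-t)_+}=1-t/2-t^2/8+O(t^3)$ on $[0,2]$,

$$
\frac{D(0)}{M(0)}=\frac{1-3\varepsilon-6\varepsilon^2+O(\varepsilon^3)}{1-\varepsilon-\varepsilon^2+O(\varepsilon^3)}=1-2\varepsilon-7\varepsilon^2+O(\varepsilon^3).
$$

On the other hand, $\tau/(1+\tau)=1-2\varepsilon-2\varepsilon^2+O(\varepsilon^3)$. Thus $\Lambda(0)\sim5/(4\tau^3)$, and parts (i) and (ii) of Lemma 1 give the claim. □

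## 4. Dimensions Three and Four

Without unimodality, the condition $k\ge5$ cannot be removed. In lower dimensions the RP can reverse the order of the correlations.

**Proposition 3.** *Suppose that $k=3$ and $\tau>0$, or that $k=4$ and $\tau\ge6$. There exist a spherical distribution with a bounded $C^\infty$ density and finite RP, and a number $\rho_0>0$, such that $\delta_\tau$ is strictly decreasing on $[0,\rho_0]$. For every $\boldsymbol\Sigma$ with $0<\lambda_1\le\rho_0$, the first CCA pair then minimizes $d_\tau$, and the maximizers are exactly the uncorrelated pairs.*

*For $k=3$ and any given $\eta\in(0,1]$, the distribution can be taken of the form $(1-\eta)\mathcal N(\boldsymbol 0,\boldsymbol I)+\eta\mathcal L$, with $\mathcal L$ spherical and compactly supported. The number $\rho_0$ then depends on $\eta$ and $\tau$.*

**Proof.** Uncorrelated pairs exist because $\max(p,q)\ge2$. By Lemma 1, it is enough to obtain

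$$D(0)>\frac{\tau}{1+\tau}M(0).\tag{11}$$

Let $k=3$ and $0<\varepsilon<1/2$. Give the radius of $\mathcal L$ a smooth density with mass $1/2$ in each of $[1-\varepsilon,1]$ and $[\sqrt2,\sqrt2+\varepsilon]$. By (2), $f\le1$ and $f(1-\varepsilon)-f(1)\ge\eta/4$. Hence $M(0)\le1$, and $\nu((1-\varepsilon,1])$ is bounded below by a positive constant independent of $\varepsilon$.

If $u,v\in(1-\varepsilon,1]$ and $R_3\in(\sqrt2,\sqrt2+\varepsilon]$, then $0<R_3^2-u^2-v^2\le7\varepsilon$. By (2) again,

$$g(u^2+v^2)\ge\frac{\eta}{8\pi\sqrt{7\varepsilon}}.$$

Therefore $D(0)\to\infty$ as $\varepsilon\downarrow0$, and (11) holds for small $\varepsilon$.

Let $k=4$, and first take $R_4\equiv1$, so that $g=\pi^{-1}\mathbf 1_{[0,1)}$. Multiplying $h$ by a constant does not affect (11), so we take $h(u)=(1-u^2)_+^{\tau/2}$. Put $A=\int h=\mathrm B(1/2,1+\tau/2)$, where $\mathrm B$ is the beta function. Then

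$$\pi M(0)\le A^2,\qquad\pi D(0)=A^2-L,\qquad L=4\iint_{u^2+v^2\ge1}uv\,\nu(du)\nu(dv).$$

Substitute $x=1-u^2$ and $y=1-v^2$, and use $uv\le1-(x+y)/2$. The duplication formula then gives

$$
L\le\tau^2\,\mathrm B\Big(\frac\tau2,\frac\tau2\Big)\int_0^1\Big(1-\frac t2\Big)t^{\tau-1}dt=2^{-\tau}(\tau+2)A.
$$

It follows that $\pi D(0)>\tau A^2/(1+\tau)$ whenever

$$2^{-\tau}(\tau+1)(\tau+2)<A.\tag{12}$$

At $\tau=6$, this reads $7/8<32/35$. Multiply both sides of (12) by $\sqrt\tau$. The left side then decreases for $\tau\ge6$, while the right side, $\int(1-t^2/\tau)_+^{\tau/2}dt$, increases. Hence (12) holds for all $\tau\ge6$.

Finally, give $R_4$ a smooth density supported in $[1,1+\varepsilon]$. By (3), $f_\varepsilon\to f$ uniformly as $\varepsilon\downarrow0$, so $\nu_\varepsilon\to\nu$ weakly. Moreover, $(1+\varepsilon)^{-2}g\le g_\varepsilon\le1/\pi$. With the same normalization of $h$, we obtain $\liminf D_\varepsilon(0)\ge D(0)$ and $\limsup\pi M_\varepsilon(0)\le A^2$. Thus (11) holds for small $\varepsilon$. □

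**Remark 2.** ICCA returns the CCA vectors in all these examples. For $k=3$, a small contamination that is harmless at $\tau=0$ can therefore change the solution completely at a given $\tau>0$. For $k\ge5$, no proportion of elliptical contamination with the same center and scatter matrix can move the RPCCA vectors, as long as the RP stays finite.

Dimension four differs from dimension three in having an interval of tuning parameters that works for all radial distributions.

**Proposition 4.** *If $k=4$, $0<\tau\le1/100$ and the RP is finite, then $\delta_\tau$ is strictly increasing. Consequently, RPCCA and CCA have the same solutions up to signs.*

**Proof.** By (3), $g$ is non-increasing, so $f(y)\ge2\sqrt{t-y^2}\,g(t)$ for $t\ge y^2$. In the second integral of (6), the interval has length at most $2\rho u/s$, and $t=u^2+z^2\ge v^2$ on it. Taking $y=u$ and $y=v/2$ gives

$$K(u,v)\le2uf(u),\qquad K(u,v)\le\frac4{\sqrt3}\,uf(v/2).$$

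The same bounds hold with $u$ and $v$ interchanged. The geometric mean of three of them gives $K\le C\,[f(u)f(v)]^{1/3}\,\Phi$, where

$$C=(16/\sqrt3)^{1/3},\qquad\Phi(u,v)=\big[uv\min(u,v)\,f(\max(u,v)/2)\big]^{1/3}.$$

The function $\Phi(u,v)/(uv)^{2/3}$ is non-increasing in each variable. Hence

$$\Phi(u,v)\le\frac49\int_0^u\!\!\int_0^v\Phi(t,y)\,\frac{dy\,dt}{ty}.$$

Since $\int_t^\infty f^{1/3}d\nu=3\tau f(t)^{\tau+1/3}/(1+3\tau)$, Tonelli's theorem yields

$$
D\le\frac{4C\tau^2}{(1+3\tau)^2}\int_0^\infty\!\!\int_0^\infty[f(t)f(y)]^{\tau+1/3}\,\Phi(t,y)\,\frac{dy\,dt}{ty}.
$$

Put $\chi(t)=\sqrt t\,f(t/2)^{\tau+1/2}$. As $f$ is non-increasing on $(0,\infty)$,

$$[f(t)f(y)]^{\tau+1/3}\,\Phi(t,y)\le\chi(t)\chi(y)\,e^{-|\ln t-\ln y|/6}.$$

Young's inequality in logarithmic coordinates bounds the double integral by $12\int_0^\infty\chi^2\,dt/t=12\int_{\mathbb R}f^{1+2\tau}$. Using $48C<101$ and Lemma 1(iii), we conclude that, for $\tau\le1/100$,

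$$
\Big(1+\frac1\tau\Big)\frac DM\le\frac{101\,\tau(1+\tau)(1+2\tau)}{(1+3\tau)^2}\le\frac{101\,\tau}{1+2\tau}<1.
$$

Thus $\Lambda>0$ on $(0,1)$. □

## 5. Comparison with the Density Power Divergence

The density power divergence [18], which was brought to canonical analysis in [3], combines the same three integrals as (1) without logarithms:

$$
\tilde d_\tau=\int_{\mathbb R^2}(f_Uf_V)^{1+\tau}-\Big(1+\frac1\tau\Big)\int_{\mathbb R^2}(f_Uf_V)^\tau f_{UV}+\frac1\tau\int_{\mathbb R^2}f_{UV}^{1+\tau}.
$$

We evaluate it at projections of unit variance. For this index, neither a large dimension nor unimodality ensures agreement with CCA for all $\tau$.

**Proposition 5.** *Let $k\ge3$ and let $\boldsymbol Z$ be uniform on the unit ball of $\mathbb R^k$. For all sufficiently large $\tau$, $\tilde d_\tau$ is a strictly decreasing function of $\rho$ on some interval $[0,\rho_0]$.*

**Proof.** A common rescaling of $U$ and $V$ multiplies $\tilde d_\tau$ by a positive constant, so we keep the normalization of Section 2. Put $N=\iint g(u^2+v^2)^{1+\tau}du\,dv$, so that $N\le g(0)^\tau$. By Lemma 1(i), the derivative of $\tilde d_\tau$ with respect to $I$ is $s^{-\tau}N-(1+1/\tau)D$ almost everywhere. By Lemma 1(ii), it suffices to show that $D(0)>g(0)^\tau$.

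Here $g(t)=\frac k{2\pi}(1-t)_+^{k/2-1}$, and the strict log-convexity of the gamma function gives

$$\frac{f(0)^2}{g(0)}=\frac{\Gamma(k/2)\,\Gamma(k/2+1)}{\Gamma((k+1)/2)^2}>1.$$

Choose $u_1\in(0,1/2)$ with $f(u_1)^2>g(0)$. Restricting $\langle K\rangle$ to $(u_1,1/2]^2$, we get

$$D(0)\ge4u_1^2\,g(1/2)\,\big[f(u_1)^\tau-f(1/2)^\tau\big]^2.$$

Since $f(u_1)>f(1/2)$, this exceeds $g(0)^\tau$ for large $\tau$. □

## 6. Conclusions

For elliptical populations with finite RP, RPCCA has the same target as CCA and ICCA whenever there are at least five variables or the distribution is unimodal. This holds for every $\tau>0$ and requires no moment assumptions. The comparison (10) with the mutual information is uniform over these distributions and has the optimal order in $\tau$. With three or four variables the equivalence can fail, and the first CCA pair may become the least dependent pair according to the RP.

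Our results concern the population problem, and we have not studied the kernel estimators of [5]. One population case also remains open: non-unimodal distributions with $k=4$ and $1/100<\tau<6$.
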